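# Private Federated Learning When Each Silo Speaks Once: The Price of Heterogeneity for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under inter-silo record-level differential privacy (ISRL-DP), each of $N$ silos holds $n$ records, and everything it sends must be $(\epsilon,\delta)$-DP. For convex Lipschitz losses in dimension $d$, the optimal excess risk is $\widetilde\Theta(1/\sqrt{nN}+\sqrt d/(\epsilon n\sqrt N))$, whether or not the silos share a distribution. We show that heterogeneity has a polynomial price for *sequentially interactive* algorithms, which contact each silo once. With i.i.d. silos, such algorithms attain the optimal rate. With heterogeneous silos, $\epsilon n\ge\sqrt d$, $d\gtrsim\log(nN)$ and small $\delta$, their excess risk is
$$\widetilde\Omega\left(\frac{d^{1/4}}{\sqrt{\epsilon nN}}+\frac{\min\{d,N\}^{1/6}}{N^{2/3}}\right).$$
The bound allows arbitrary messages and an adaptive speaking order. We give an algorithm for non-smooth losses that matches it up to logarithms if $\epsilon n\ge d$, or $N\le d$, or $N\ge d^{5/2}$. Elsewhere the bounds differ by at most $\widetilde O(d^{1/10})$. The same results hold for federated empirical risk minimization.

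## 1 Introduction

In cross-silo federated learning (FL), organizations such as hospitals train a model together without pooling their records. Lowy and Razaviyayn (2023) studied the case where people trust only their own silo. Their privacy notion, ISRL-DP, asks that each silo's messages be differentially private in its records.

Their lower bound covers *sequentially interactive* algorithms, which contact each silo once, and a large class of *fully interactive* algorithms, which may return to a silo. They matched it for i.i.d. silos and asked whether the gap to their heterogeneous upper bounds could be closed. Gao et al. (2024) closed it with an algorithm that contacts each silo many times. We show that for sequential algorithms it is the lower bound that can be improved.

**Why sequential algorithms?** They are the standard adaptive model in local privacy. They also describe any collaboration in which a silo approves one release and then leaves. That release may depend on all earlier ones and may involve many passes over the local data.

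**Problem setup:** Silo $i$ holds $X_i=(x_{i,1},\dots,x_{i,n})\sim\mathcal D_i^n$, independently across silos. Given a loss $f$ and a domain $\mathcal W\subset\mathbb R^d$, let
$$F_i(w)=\mathbb E_{x\sim\mathcal D_i}f(w,x),\qquad \widehat F_i(w)=\frac1n\sum_{j=1}^nf(w,x_{i,j}),$$
and let $F$ and $\widehat F$ be their averages over $i\in[N]$. The *excess risk* of an output $\widehat w$ is $\mathbb EF(\widehat w)-F^*$, where $F^*=\min_{\mathcal W}F$. In empirical risk minimization (ERM), the data are arbitrary and $\widehat F$ replaces $F$. Silos are *homogeneous* (i.i.d.) if all $\mathcal D_i$ are equal. We write
$$\rho:=\frac{\sqrt d}{\epsilon n}.$$
Up to a logarithm, $\rho$ is the error with which a silo can release one gradient.

> **Question 1.** Can sequential algorithms attain the optimal ISRL-DP excess risk?
>
> **Question 2.** If they cannot, what is the best risk they can attain?

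**Contributions:** First, the answer to Question 1 is yes for i.i.d. silos (Section 2) and no for heterogeneous silos (Section 3.2). For $\rho\le1$, the privacy term grows from $\rho/\sqrt N$ to $\sqrt{\rho/N}$, even for smooth losses. When $d\le\epsilon^2n$, fully interactive algorithms match the non-private rate up to logarithms. In that regime, sequential algorithms lose a factor of at least order $d^{1/4}/\sqrt\epsilon$.

Second, we answer Question 2 up to logarithms, except when both $\sqrt d<\epsilon n<d$ and $d<N<d^{3/2}\epsilon n$ (Section 3.1). The exception does not meet the regime $d\le\epsilon^2n$.

Third, both bounds hold for federated ERM (Section 4). Table 1 summarizes the rates.

| | i.i.d. silos | Heterogeneous silos | ERM |
|---|---|---|---|
| Fully interactive (prior work) | $\frac1{\sqrt{nN}}+\frac\rho{\sqrt N}$ | $\frac1{\sqrt{nN}}+\frac\rho{\sqrt N}$ | $\frac\rho{\sqrt N}$ |
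| Sequential (this paper) | $\frac1{\sqrt{nN}}+\frac\rho{\sqrt N}$ | $\sqrt{\frac\rho N}+\frac{\min\{d,N\}^{1/6}}{N^{2/3}}$ | $\sqrt{\frac\rho N}+\frac{\min\{d,N\}^{1/6}}{N^{2/3}}$ |

*Table 1: Rates for $\rho\le1$, with unit Lipschitz constant and diameter and without logarithms. The last two entries are lower bounds, tight in the ranges of Corollary 3.3. The first row also gives the best previous lower bounds for sequential algorithms.*

### 1.1 Preliminaries

**Differential Privacy:** Random variables $Z,Z'$ are *$(\epsilon,\delta)$-indistinguishable* if $\mathbb P(Z\in E)\le e^\epsilon\mathbb P(Z'\in E)+\delta$ for all events $E$, and likewise with $Z,Z'$ exchanged. A randomizer is $(\epsilon,\delta)$-DP if its outputs are indistinguishable whenever the inputs differ in one record.

**Definition 1.1 (Sequential ISRL-DP).** At each step $t\in[N]$, the server uses $Z_1,\dots,Z_{t-1}$ and its own randomness to choose a new silo $i$ and an $(\epsilon,\delta)$-DP randomizer $\mathcal R_t$. It receives $Z_t=\mathcal R_t(X_i)$. After step $N$ it outputs a point of $\mathcal W$. Computation and message length are unrestricted.

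**Notation and Assumptions:** The set $\mathcal W$ is compact and convex with diameter at most $D$. Each $f(\cdot,x)$ is convex and $L$-Lipschitz on $\mathbb R^d$. We take $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. The symbols $c,C,\lesssim$ refer to absolute constants, and a tilde hides powers of $\log(nN/\delta)$. We use two standard facts.

**(G)** An adaptive sequence of Gaussian mechanisms with $\ell_2$ sensitivities $\Delta_j$ is $(\epsilon,\delta)$-DP if each noise coordinate has variance at least $C\log(1/\delta)\sum_j\Delta_j^2/\epsilon^2$ (Bun and Steinke, 2016).

**(M)** For convex $L$-Lipschitz $g$, the Moreau envelope $g^\eta(w)=\min_v\{g(v)+\|v-w\|^2/(2\eta)\}$ is convex, $L$-Lipschitz, $1/\eta$-smooth, and within $\eta L^2/2$ of $g$. A gradient step of size $\eta$ on a convex $1/\eta$-smooth function is non-expansive.

## 2 Sequential ISRL-DP FL with Homogeneous Silo Data

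With i.i.d. data, each silo can run noisy gradient descent locally and pass the model on.

**Theorem 2.1.** *For i.i.d. silos, there is a sequential $(\epsilon,\delta)$-ISRL-DP algorithm with*
$$\mathbb EF(\widehat w)-F^*\lesssim\frac{LD}{\sqrt N}\left(\frac1{\sqrt n}+\rho\sqrt{\log(1/\delta)}\right).$$

This is the fully interactive rate. The proof (Appendix B) applies the stability argument of Bassily et al. (2020). We include it to show that the loss in the next section is caused by heterogeneity.

## 3 Sequential ISRL-DP FL with Heterogeneous Silo Data

### 3.1 Upper Bounds via Bagged Variance Reduction

Noisy SGD over the silos in random order has risk $\widetilde O((1+\rho)LD/\sqrt N)$ (Lemma C.1). For $\rho\ge1$ this is the fully interactive rate, so we consider $\rho\le1$.

To beat $1/\sqrt N$, nearly every silo must enter the gradient estimate with equal weight. But early silos report before a good model is known. Algorithm 1 uses later silos to correct the early reports.

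**Algorithm 1** (parameters are set in Appendix C.2).

1. Draw a uniformly random order $\pi$ of the silos. Cut the positions into consecutive intervals $S_0,I_1,S_1,\dots,I_K,S_K$. The batches $I_k$ shrink geometrically, and each $S_k$ consists of $T$ pairs.
2. Run $J$ *threads* in parallel, independently given $\pi$. In every pair, a thread chooses one position uniformly and skips the other. A silo adds fresh noise $\xi\sim\mathcal N(0,\frac{\sigma^2}d\mathbf I)$ to each report and sends all its reports in one message. Each thread proceeds as follows.
   - On $S_0$, run projected SGD with step $1/\sqrt T$ on the chosen silos' losses $\widehat F_i$. Let the anchor $a_1$ be a uniformly random one of the $T$ query points.
   - On $I_k$, silo $i$ reports $\phi_k\nabla\widehat F_i(a_k)-\psi_k\nabla\widehat F_i(a_{k-1})+\xi$, where $\psi_1=0$. The server averages the reports and adds $\mathcal N(0,s^2\mathbf I)$ noise to obtain $Y_k$.
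   - On $S_k$, $k\ge1$, run the online learner of Appendix C.3 with linear term $Y_{\le k}=Y_1+\dots+Y_k$ and rate $\lambda_k$. At query point $w_t$, the chosen silo $i$ reports $g_t=\psi_{k+1}(\nabla\widehat F_i(w_t)-\nabla\widehat F_i(a_k))+\xi$. Let $a_{k+1}$ be a uniformly random one of $w_1,\dots,w_T$.
3. Output the average $\widehat w$ of $a_{K+1}$ over the threads.

**Theorem 3.1.** *Let $\rho\le1$. There is a sequential $(\epsilon,\delta)$-ISRL-DP algorithm such that, for all $\mathcal D_1,\dots,\mathcal D_N$,*
$$\mathbb EF(\widehat w)-F^*=LD\cdot\widetilde O\left(\min\left\{\frac1{\sqrt N},\ \sqrt{\frac\rho N}+\frac{d^{1/6}+(\rho d)^{1/3}}{N^{2/3}}\right\}\right).\tag{1}$$

The proof (Appendix C) addresses three difficulties.

- Without smoothness, gradient differences can be large near the optimum. Our learner pays only for their components toward the optimum, and Bregman divergences control those.
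- The silos that have spoken determine which silos remain, so the remaining ones are not fresh samples. The server's noise limits this dependence, and a slight excess of $\psi_{k+1}$ over $\phi_k$ absorbs what is left.
- A thread may do badly on the very silos it queried adaptively. Averaging threads that skip different silos limits this effect.

### 3.2 Lower Bounds

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge C$, $d\ge C\log(nN)$, $\delta\le c/(n^2N)$, $\rho\le1$ and $\beta\ge4L/D$. There are a domain $\mathcal W$ of diameter $D$ and a convex, $L$-Lipschitz, $\beta$-smooth loss such that every sequential $(\epsilon,\delta)$-ISRL-DP algorithm has, for some $\mathcal D_1,\dots,\mathcal D_N$,*
$$\mathbb EF(\widehat w)-F^*\ge cLD\left(\sqrt{\frac\rho N}+\frac{\min\{N,\ d/\log(nN),\ (\beta D/L)^2\}^{1/6}}{N^{2/3}}\right).\tag{2}$$

In the hard instance, a small fraction of the records hold noisy copies of a table. Only one entry of the table matters. Its address is the sum of $N$ shares, one per silo, so it stays hidden until only $m$ silos remain.

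Early silos do not know which entry to describe, and privacy prevents them from describing all entries. The last $m$ silos hold too few copies to describe even one. Missing the entry costs about $\sqrt m/N$, and we can take $m\approx\rho N$. A second choice of parameters gives the other term. See Appendix D.

**Corollary 3.3.** *Under the conditions of Theorem 3.2 on $N,d,\delta,\rho$, the minimax excess risk of sequential algorithms over convex $L$-Lipschitz losses is*
$$LD\cdot\widetilde\Theta\left(\frac{d^{1/4}}{\sqrt{\epsilon nN}}+\frac{\min\{d,N\}^{1/6}}{N^{2/3}}\right)$$
*if $\epsilon n\ge d$, or $N\le d$, or $N\ge d^{3/2}\epsilon n$. In particular, this holds if $N\ge d^{5/2}$. In all cases the bounds differ by a factor $\widetilde O(d^{1/10})$.*

*Proof.* Take $\beta$ large in (2) and $L=D=1$. If $N\le d$, both bounds are $\widetilde\Theta(1/\sqrt N)$. Otherwise the only unmatched term is $(\rho d/N^2)^{1/3}$. It is at most $d^{1/6}/N^{2/3}$ if $\epsilon n\ge d$, and at most $\sqrt{\rho/N}$ if $N\ge d^{3/2}\epsilon n$. In the remaining case the ratio is $\widetilde O(\min\{\rho^{-1/2},(\rho\sqrt d)^{1/3}\})=\widetilde O(d^{1/10})$. ∎

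**Remark 3.4 (Strong convexity).** Suppose sequential algorithms attain risk $AL^2/\mu$, with $A\le 1$, on $\mu$-strongly convex $L$-Lipschitz losses for all $\mu,L$. Adding $\frac\mu2\|w-w_0\|^2$ with $w_0\in\mathcal W$ and $\mu=\sqrt AL/D$ then gives risk at most $5\sqrt ALD$ on convex losses. So Theorem 3.2 forces $A\gtrsim\rho/N$. Full interaction attains $A=\widetilde O(1/(nN)+\rho^2/N)$ for i.i.d. silos.

## 4 Sequential ISRL-DP Federated ERM

Lowy and Razaviyayn (2023) obtain the ERM rate $LD\rho/\sqrt N$ up to logarithms. Their ERM lower bound includes sequential algorithms with a random order. For every sequential algorithm, it improves as follows.

**Theorem 4.1.** *Theorems 3.1 and 3.2 and Corollary 3.3 also hold for the excess empirical risk on worst-case data sets.*

Appendices C and D prove the empirical and population statements together.

## 5 Concluding Remarks and Open Questions

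Up to logarithms, neither heterogeneity nor sequential interaction changes the optimal ISRL-DP rate on its own. Together they replace $\rho$ by $\sqrt\rho$. They also add a term that polynomially many extra records per silo do not remove.

We have not determined whether the term $(\rho d/N^2)^{1/3}$ in (1) is necessary. It comes from splitting the privacy budget among threads. For strongly convex losses we have proved only a lower bound. The rates for two, or any fixed number of, messages per silo are also open.

# Appendix

Appendix A discusses related work. Appendix B treats i.i.d. silos. Appendices C and D prove the upper and lower bounds for heterogeneous silos.

## A Discussion of Related Work

**Interaction in private learning:** Joseph et al. (2019, 2020) separate sequential from full interaction in local DP using pointer-following problems on trees. Dagan and Feldman (2020) separate non-interactive from interactive convex learning. We know of no earlier separation between the sequential and fully interactive minimax rates of private convex optimization.

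**Oracle lower bounds:** Woodworth and Srebro (2016) show that, in high dimension, $N$ gradient or proximal queries cannot minimize an average of $N$ convex Lipschitz functions to error $o(1/\sqrt N)$. Menart and Nikolov (2025) bound the number of gradients needed through a private oracle. Neither result covers a silo that may compute any private function of its records.

**Techniques:** The maximum over a code in our hard loss follows Feldman (2016). The fingerprinting identity is from Dwork et al. (2015b). Cai et al. (2024) use a self-bounding argument for the information in a private message, and we use a version weighted by the posterior of the hidden address.

Our gradient estimator modifies SARAH (Nguyen et al., 2017) and ROOT-SGD (Li et al., 2022). Lemma C.1 uses the exchange argument of Nagaraj et al. (2019) and Sherman et al. (2021). Sakaue (2026) proves a regret bound of order $\sqrt d$ with an offset in the absolute instantaneous regrets, and MetaGrad (van Erven and Koolen, 2016) has a quadratic offset. Lemma C.2 combines the two offsets, which we need to handle the privacy noise.

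Using privacy to control adaptivity is due to Dwork et al. (2015a). Koren et al. (2022) showed that one-pass methods can underfit the functions they have seen. We counter this with the stability of bagging (Soloff et al., 2024) and the Bregman covering argument of Carmon et al. (2023).

## B Proofs for Section 2

*Proof of Theorem 2.1.* Rescale so that $L=D=1$. Each silo starts from its predecessor's last iterate, takes $R=n^2$ projected noisy subgradient steps of size $\eta$ on $\widehat F_i$, and sends all iterates. The output is the average of the $NR$ query points.

**Privacy:** By (G), noise with $\mathbb E\|\xi\|^2=CR\rho^2\log(1/\delta)$ suffices.

**Excess risk:** Replace one record of silo $i$ and keep the noise fixed. Subgradients are monotone, so the distance $e_t$ between its two local runs satisfies $e_{t+1}^2\le e_t^2+4\eta^2+4\eta e_t/n$. Hence $\max_te_t\le2\eta\sqrt R+4\eta R/n=6\eta n$. Exchanging a record with a fresh copy gives $\mathbb EF(w)\le\mathbb E\widehat F_i(w)+6\eta n$ for each iterate $w$ of silo $i$. With $\Lambda=\eta n^2$, the regret bound of projected SGD yields
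$$\mathbb EF(\widehat w)-F^*\lesssim\frac1{\Lambda N}+\Lambda\left(\frac1n+\rho^2\log(1/\delta)\right).$$
Optimize over $\Lambda$. ∎

## C Proofs of the Upper Bounds in Sections 3 and 4

We take $L=D=1$, $0\in\mathcal W$ and $N\ge3$.

### C.1 Random-order SGD

**Lemma C.1.** *For every $\rho$, a sequential $(\epsilon,\delta)$-ISRL-DP algorithm has population and empirical excess risk $O((1+\rho\sqrt{\log(1/\delta)})/\sqrt N)$.*

*Proof.* Replace each $f(\cdot,x)$ by its envelope with parameter $\eta$. Visit the silos in a uniform order $\pi$, taking one projected step of size $\eta$ along $-(\nabla\widehat F_{\pi(t)}(w_t)+\xi)$ at each. By (G), $\mathbb E\|\xi\|^2=C\rho^2\log(1/\delta)$ suffices.

By (M), exchanging position $t$ with any other position moves $w_t$ by at most $2\eta$. So $\mathbb E\widehat F(w_t)\le\mathbb E\widehat F_{\pi(t)}(w_t)+2\eta$, and likewise for $F$. Also $\mathbb EF_{\pi(t)}(w_t)=\mathbb E\widehat F_{\pi(t)}(w_t)$, since $w_t$ does not use that silo's data. The regret bound now gives risk $O(1/(\eta N)+\eta(1+\rho^2\log(1/\delta)))$ for the average iterate. Optimize over $\eta$. ∎

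### C.2 Parameters and privacy of Algorithm 1

By (M), we may assume at cost $1/N$ that $f(\cdot,x)$ is differentiable. Set
$$J=\left\lceil\left(\frac{d^2}{\rho N}\right)^{2/3}\right\rceil,\qquad\sigma=C\rho\sqrt{J\log(1/\delta)},\qquad T=\left\lceil\sigma N+(\sqrt dN)^{2/3}\right\rceil.$$
A silo sends at most $J$ vectors, each of sensitivity at most $8/n$. Its query points depend only on earlier messages and the server's randomness. So (G) gives privacy.

Up to logarithms, $\sqrt T/N$ is the second expression in the minimum in (1). By Lemma C.1, it suffices to prove that Algorithm 1 has risk $\widetilde O(\sqrt T/N)$ when $T\le N/(24\log N)$. In that case $d\le N$ and $\sigma\le1/(24\log N)$, so Gaussian concentration gives $\mathbb E(\|\xi\|-1)_+\le1/N$.

Let $K$ be the largest integer with $2^KT\le N$. The set $S=\bigcup_kS_k$ has size $2T(K+1)\le N/4$. Let $m_j=|I_j|=2^{K-j}T$ for $j\ge2$, and let $I_1$ take all remaining positions. Then $m_1\ge N/4$, and $m_j\ge2^{K-j-1}T$ for every $j$. Set
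$$\gamma=\min\left\{\frac{c_2}K,\frac{\sqrt d}{\sigma\sqrt T}\right\},\qquad\gamma_j=2^{j-K}\gamma,\qquad\lambda_j=c_3\gamma_j\sqrt d,\qquad s=\frac{C\sqrt{\log N}}{\gamma T},$$
$$\psi_1=0,\qquad\phi_j=\psi_j+\frac{m_j}N,\qquad\psi_{j+1}=(1+\gamma_j)\phi_j.$$
The constants $c_2\le1/4$ and $c_3$ are fixed below. Since $\sum_j\gamma_j\le1/2$, we have $1/4\le\phi_j\le\psi_{j+1}\le2$. Finally, let
$$\alpha:=\frac{\sqrt{KT}}N+\frac\sigma{\sqrt T}+\frac{\sqrt d\log N}{\gamma T}.$$
Both $\sigma/\sqrt T$ and $\sqrt d/T$ are at most $\sqrt T/N$, so $\alpha=\widetilde O(\sqrt T/N)$.

### C.3 The online learner

Let $H(r)=r^2$ for $|r|\le1/\sqrt d$, and $H(r)=2|r|/\sqrt d-1/d$ otherwise. This function is convex and $2/\sqrt d$-Lipschitz, and
$$H(r+r')\le2H(r)+2H(r')\le4|r|/\sqrt d+2r'^2.\tag{3}$$

The learner is given a vector $Y$ and a rate $\lambda$. It starts from the probability density $\mu_0(v)\propto e^{-d\|v\|^2/2}$ on $\mathcal W$, taken within the affine hull of $\mathcal W$. At step $t$ it forms $\nu_t(v)\propto\mu_{t-1}(v)e^{-\lambda\langle Y,v\rangle}$ and queries the mean $w_t$ of $\nu_t$. It receives $g_t$ and projects it onto the ball of radius 5 to get $\bar g_t$. It then sets
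$$\mu_t(v)\propto\nu_t(v)\exp\left(\lambda r_t(v)-C_1\lambda^2H(r_t(v))\right),\qquad r_t(v)=\langle\bar g_t,w_t-v\rangle.$$

**Lemma C.2.** *There are absolute constants $C_1,c_1$ such that, if $\lambda\le c_1\sqrt d$, then for all $g_1,\dots,g_T$ and $u\in\mathcal W$,*
$$\sum_t\langle Y+g_t,w_t-u\rangle\le\sum_t\Big[C_1\lambda H(\langle g_t,w_t-u\rangle)+(\|g_t\|-5)_+\Big]+\frac{2d\log N}\lambda+\frac{T(\|Y\|+C)}N.$$

*Proof.* The law $\nu_t$ is $d$-strongly log-concave. Under it, $r=r_t(v)$ is centered and log-concave, with variance $\varsigma^2\le25/d$ (Brascamp and Lieb, 1976). Such a variable satisfies $\mathbb P(|r|>x\varsigma)\le e^{1-x}$ (Lovász and Vempala, 2007). So for an absolute constant $A\ge1$,
$$\mathbb Ee^{\lambda r}\le1+A\lambda^2\varsigma^2\ \text{ if }A\lambda\varsigma\le1,\qquad\mathbb E[r^2\mathbb 1\{|r|\le A\varsigma\}]\ge\varsigma^2/2.$$
Take $C_1=60A^2$ and $c_1=1/(5A\sqrt{C_1})$. When $|r|\le A\varsigma$, we have $H(r)\ge r^2/(5A)$, $e^{\lambda r}\ge1/3$ and $C_1\lambda^2H(r)\le1$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
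$$\mathbb E_{\nu_t}e^{\lambda r-C_1\lambda^2H(r)}\le1+A\lambda^2\varsigma^2-\frac{C_1\lambda^2\varsigma^2}{60A}=1.$$
By Jensen's inequality, $\mathbb E_{\mu_{t-1}}e^{\lambda\langle Y,w_t-v\rangle}=1/\mathbb E_{\nu_t}e^{\lambda\langle Y,v-w_t\rangle}\le1$. Multiplying these normalizing constants over $t$ gives
$$\int\exp\Big(\lambda\sum_t\big[\langle Y,w_t-v\rangle+r_t(v)-C_1\lambda H(r_t(v))\big]\Big)\,d\mu_0(v)\le1.$$
Restrict the integral to $u+(\mathcal W-u)/N$, which has mass at least $N^{-d}e^{-d/2}$. On this set each bracket is within $(\|Y\|+C)/N$ of its value at $u$. Take logarithms. Replacing $\bar g_t$ by $g_t$ costs at most $(\|g_t\|-5)_+$ on the left and can only increase the $H$ term. ∎

### C.4 Two lemmas on random orders

Until Appendix C.7, the data are fixed and $u$ minimizes $\widehat F$ over $\mathcal W$. Write
$$\Delta_i(w)=\widehat F_i(w)-\widehat F_i(u),\qquad B_i(v;a)=\widehat F_i(v)-\widehat F_i(a)-\langle\nabla\widehat F_i(a),v-a\rangle\in[0,2].$$
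Expanding the definitions gives
$$\langle\nabla\widehat F_i(a),w-u\rangle=\Delta_i(w)+B_i(u;a)-B_i(w;a).\tag{4}$$

**Lemma C.3.** *Let $P$ be a fixed nonempty proper subset of the positions, and let $w\in\mathcal W$ depend arbitrarily on $\pi$. Then $\mathbb E\sum_{p\in P}\Delta_{\pi(p)}(w)\ge-\sqrt{N-|P|}$.*

*Proof.* Let $\chi_i=\mathbb 1\{i\in\pi(P)\}$, $q=|P|/N$ and $z_i=\mathbb E[(\chi_i-q)(w-u)]$. Convexity and Lipschitz continuity give
$$\mathbb E[\chi_i\Delta_i(w)]\ge q\Delta_i(\mathbb E[w\mid\chi_i=1])\ge q\Delta_i(\mathbb Ew)-\|z_i\|.$$
The covariance matrix of $\chi$ has operator norm $q(1-q)N/(N-1)\le1-q$. Hence $\sum_i\|z_i\|^2\le1-q$ and $\sum_i\|z_i\|\le\sqrt{N-|P|}$. Finally, $\sum_i\Delta_i(\mathbb Ew)\ge0$. ∎

A thread's *view* up to a given time consists of its vectors $Y_j$ and the reports of its chosen silos in $S$.

**Lemma C.4.** *Condition on a thread's choices of positions and anchor indices, and let $V$ be its view up to some time. Let $p\in I_j$. Let $q$ be a position that lies in $I_{j+1}$ or has not contributed to $V$. For any functions $h_1,\dots,h_N$ with values in $[0,2]$,*
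$$\mathbb Eh_{\pi(p)}(V)\le(1+\gamma_j/2)\,\mathbb Eh_{\pi(q)}(V)+2/N^2.$$
*The same holds with $p$ and $q$ exchanged.*

*Proof.* Compare a fixed order with the order obtained by exchanging positions $p$ and $q$. Given the preceding view, each item of $V$ has the same law under both orders, except possibly $Y_j$ and $Y_{j+1}$. These are Gaussian with variance at least $s^2$ per coordinate. Their means move by at most $8/m_j$ and $8/m_{j+1}$, both at most $32\gamma_j/(\gamma T)$. By (G), the two views are $(\gamma_j/4,N^{-2})$-indistinguishable. Apply this to $h_{\pi(p)}$, or to $h_{\pi(q)}$, and average over $\pi$. ∎

### C.5 Analysis of one thread

Let $b_j=\mathbb EB_{\pi(p)}(u;a_j)$, where $p$ is any position after $S_{j-1}$. Positions not yet reached are exchangeable, so $b_j$ does not depend on $p$. For the same reason, $b_j$ is the average of $\mathbb EB_{i_t}(u;w_t)$ over the steps of $S_{j-1}$, where $i_t$ is the chosen silo. Define
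$$\Gamma_k=\frac1N\,\mathbb E\sum_{p\in I_1\cup\dots\cup I_k}\Delta_{\pi(p)}(a_{k+1}).$$

**Lemma C.5.** *For suitable absolute constants $c_2,c_3$, we have $\Gamma_K\lesssim\alpha$.*

*Proof.* **The interval $S_0$.** The regret bound of SGD and (4) give
$$\frac1T\sum_t\mathbb E\Delta_{i_t}(w_t)+b_1\le\frac2{\sqrt T}.$$
By exchangeability, $i_t$ may be replaced by the silo at a uniform position outside $S_0$. Lemma C.3 then gives $\mathbb E\Delta_{i_t}(w_t)\ge-\sqrt{2T}/(N-2T)\ge-2/\sqrt T$. Since $2^K>N/(2T)$,
$$b_1\le4/\sqrt T\le16\cdot2^{K-1}\alpha.\tag{5}$$

**The interval $S_k$.** Consider step $t$, and write $w=w_t$ and $i=i_t$. For a set $P$ of positions, let $B_P$ be the average of $B_{\pi(p)}$ over $p\in P$. Let $I_j^+=I_{j+1}$ for $j<k$, and let $I_k^+$ contain only the position of $i$. Let $e_k$ be the total Gaussian noise in $Y_{\le k}$. Apply (4) to every gradient and use $\phi_j-\psi_j=m_j/N$:
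$$\begin{aligned}\langle Y_{\le k}+g_t,w-u\rangle={}&\frac1N\sum_{p\in I_1\cup\dots\cup I_k}\Delta_{\pi(p)}(w)+\psi_{k+1}B_i(u;w)+\langle e_k+\xi,w-u\rangle\\&+\sum_{j\le k}\phi_j\big[(1+\gamma_j)B_{I_j^+}(w;a_j)-B_{I_j}(w;a_j)\big]\\&-\sum_{j\le k}\phi_j\big[(1+\gamma_j)B_{I_j^+}(u;a_j)-B_{I_j}(u;a_j)\big].\end{aligned}$$
Take expectations and average over $t$. Call the resulting left side $\mathrm{Reg}_k$, and put $b_k'=\frac1T\sum_t\mathbb EB_{i_t}(w_t;a_k)$. The terms on the right behave as follows.

- The fresh noise $\xi$ contributes zero, and $\mathbb E\|e_k\|^2\le\sum_j\sigma^2/m_j+Kds^2\lesssim\alpha^2$.
- By Lemma C.4, each bracket in the second line has mean at least $-2/N^2$. The bracket with $j=k$ has mean at least $\gamma_kb'_k/2-2/N^2$.
- The $j$th bracket in the third line has mean $\gamma_jb_j$.

Therefore
$$\mathrm{Reg}_k\ge\Gamma_k+\frac{b_{k+1}}4+\frac{\gamma_kb_k'}8-2\sum_{j\le k}\gamma_jb_j-C\alpha.\tag{6}$$

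For an upper bound, (4) gives
$$\langle g_t,w-u\rangle=\psi_{k+1}\big[B_i(u;w)+B_i(w;a_k)-B_i(u;a_k)\big]+\langle\xi,w-u\rangle.$$
By (3), the average of $\mathbb EH(\langle g_t,w_t-u\rangle)$ is at most $8(b_{k+1}+b_k'+b_k)/\sqrt d+2\sigma^2/d$. Take $c_3=\min\{c_1,1/(64C_1)\}$. We have $\gamma\sigma^2/\sqrt d\le\alpha$, $\|g_t\|\le4+\|\xi\|$, $\|Y_{\le k}\|\le4K+\|e_k\|$ and $K/N\lesssim\alpha$. So Lemma C.2 yields
$$\mathrm{Reg}_k\le\frac{\gamma_k}8(b_{k+1}+b_k'+b_k)+C2^{K-k}\alpha.\tag{7}$$
The terms in $b'_k$ cancel between (6) and (7), leaving
$$\Gamma_k+\frac{b_{k+1}}8\le3\sum_{j\le k}\gamma_jb_j+C2^{K-k}\alpha.\tag{8}$$

**Induction.** Lemma C.3 gives $\Gamma_k\ge-\sqrt{|S|+2^{K-k}T}/N\ge-C2^{K-k}\alpha$. Suppose that $b_j\le A2^{K-j}\alpha$ for all $j\le k$, and that $c_2=1/A$. Then $\sum_{j\le k}\gamma_jb_j\le AK\gamma\alpha\le\alpha$. By (8), $b_{k+1}\le C'2^{K-k}\alpha$, where $C'$ does not depend on $A$. With (5), the induction closes for $A=\max\{16,2C'\}$. The case $k=K$ of (8) proves the lemma. ∎

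### C.6 Averaging the threads

Write $I=\bigcup_jI_j$, $B_i(w)=B_i(w;u)$ and $\bar B=\frac1N\sum_iB_i$. Each $B_i$ is convex and 2-Lipschitz. Let $a=a_{K+1}$ be one thread's output, and let $\bar a=\mathbb E[a\mid\pi]$. The threads are i.i.d. given $\pi$, so $\mathbb E\|\widehat w-\bar a\|\le1/\sqrt J$.

Let $z=\sum_{p\in S}(\nabla\widehat F_{\pi(p)}(u)-\nabla\widehat F(u))$. Then $\mathbb E\|z\|\le\sqrt{|S|}\lesssim N\alpha$. Optimality of $u$ gives $\langle\nabla\widehat F(u),w-u\rangle\ge0$ on $\mathcal W$. Hence
$$\mathbb E\sum_{p\in I}B_{\pi(p)}(a)\le N\Gamma_K+\mathbb E\|z\|\lesssim N\alpha.\tag{9}$$

**Step 1: The point $\bar a$ fits the silos in $S$.** For $p\in S$, let $a^{(p)}=\mathbb E[a\mid\pi,\ p\text{ skipped}]$. A skipped position does not contribute to the view. So Jensen's inequality and Lemma C.4 give, for every $q\in I_1$,
$$\mathbb EB_{\pi(p)}(a^{(p)})\le2\,\mathbb E[B_{\pi(p)}(a)\mathbb 1\{p\text{ skipped}\}]\le4\,\mathbb EB_{\pi(q)}(a)+4/N^2.$$
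Averaging over $q$ and using (9) bounds this by $C\alpha$.

Given $\pi$, the choices in the pairs are independent uniform signs. Up to sign, $a^{(p)}-\bar a$ is the covariance of $a$ with the sign of the pair containing $p$. Bessel's inequality gives $\sum_{p\in S}\|a^{(p)}-\bar a\|^2\le2$. Thus
$$\mathbb E\sum_{p\in S}B_{\pi(p)}(\bar a)\lesssim|S|\alpha+\sqrt{|S|}\lesssim N\alpha.\tag{10}$$

**Step 2: From $\bar a$ to $\widehat w$.** Fix a $1/N$-net of $\mathcal W$ with at most $(3N)^d$ points, and let $Q=\lceil Cd\log N\rceil$. A hypergeometric variable $X$ satisfies $\mathbb E2^X\le e^{\mathbb EX}$, so $\mathbb P(X\ge2\mathbb EX+Q)\le2^{-Q}$. Each net point $v$ has at most $N+1$ distinct level sets $\{i:B_i(v)>x\}$. So with probability at least $1-1/N$, for all net points $v$ and all $x\ge0$,
$$\#\{p\in S:B_{\pi(p)}(v)>x\}\le\frac{2|S|}N\,\#\{i:B_i(v)>x\}+Q.$$
Integrating over $x$ shows that $\sum_{p\in S}B_{\pi(p)}(v)$, with its $Q$ largest terms removed, is at most $2|S|\bar B(v)$. The removed terms sum to at most $\sum_{p\in S}B_{\pi(p)}(\bar a)+2Q\|v-\bar a\|$. Take $v$ nearest to $\widehat w$. Rounding and the failure event cost $O(\log N)\lesssim N\alpha$. By (10),
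$$\mathbb E\sum_{p\in S}B_{\pi(p)}(\widehat w)\le2|S|\,\mathbb E\bar B(\widehat w)+CN\alpha+2Q/\sqrt J.\tag{11}$$

**Step 3: The empirical risk.** The excess $\mathcal E=\widehat F(\widehat w)-\widehat F(u)$ is the sum of the nonnegative terms $\langle\nabla\widehat F(u),\widehat w-u\rangle$ and $\bar B(\widehat w)$. Also,
$$N\mathcal E=\sum_{p\in I}\Delta_{\pi(p)}(\widehat w)+\big\langle|S|\nabla\widehat F(u)+z,\ \widehat w-u\big\rangle+\sum_{p\in S}B_{\pi(p)}(\widehat w).$$
By convexity, the first sum has mean at most $N\Gamma_K$. With (11), we get $(N-2|S|)\,\mathbb E\mathcal E\lesssim N\alpha+Q/\sqrt J$. The choice of $J$ gives
$$\frac d{N\sqrt J}\le\left(\frac{\rho\sqrt J}N\right)^{1/2}\lesssim\frac{\sqrt T}N.$$
So $\mathbb E\mathcal E=\widetilde O(\sqrt T/N)$, which proves the upper bound in Theorem 4.1. ∎

### C.7 The population risk

Let $w^\circ$ minimize $F$. Let $B^\circ(w)$ and $\widehat B^\circ(w)$ be the Bregman divergences of $F$ and $\widehat F$ from $w^\circ$. The second is an average of $nN$ independent variables in $[0,2]$, and its mean is the first.

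A sum $X$ of independent variables in $[0,1]$ satisfies $\mathbb P(X\le\mathbb EX/2-x)\le e^{-x}$. A union bound over a $1/(nN)$-net gives $\mathbb E\sup_w[B^\circ(w)-2\widehat B^\circ(w)]\lesssim d\log(nN)/(nN)$. Moreover, $\langle\nabla F(w^\circ),w-w^\circ\rangle\ge0$ on $\mathcal W$, and $\mathbb E\|\nabla\widehat F(w^\circ)-\nabla F(w^\circ)\|\le1/\sqrt{nN}$. Hence
$$\mathbb EF(\widehat w)-F^*\le2\,\mathbb E\big[\widehat F(\widehat w)-\widehat F(w^\circ)\big]+\frac2{\sqrt{nN}}+\frac{Cd\log(nN)}{nN}.$$
The first term is at most $2\mathbb E\mathcal E$. The others are $\widetilde O(\sqrt{\rho/N})$, because $1/n\le\rho/\sqrt d$, $d\le N$ and $\rho\le1$. This proves Theorem 3.1. ∎

## D Proofs of the Lower Bounds in Sections 3 and 4

Assume $N\ge2048$ and $\delta\le1/(5000n^2N)$, and let $h=\lceil96\log(nN)\rceil$. Both terms of (2) follow from one construction.

**Proposition D.1.** *Let $k,M,m$ be positive integers, $p\in(0,1]$ and $b=\lfloor d/(2k)\rfloor$. Suppose that $b\ge h$, $kM\le N$, $nMp\ge C$, and*
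$$256k(Mp)^2\le m\le N,\qquad\min\left\{\frac{Mm}N,\ \epsilon np\sqrt{\frac{Mm}{Nb}}\right\}\le\frac18.\tag{12}$$
*Then there is a convex, 3-Lipschitz, $12\sqrt k$-smooth loss on a domain of diameter 1 for which every sequential $(\epsilon,\delta)$-ISRL-DP algorithm has worst-case population and empirical excess risk at least $c\sqrt kMp/N$.*

### D.1 The hard instance

**Domain.** Let $r=1/\sqrt{8k}$. A point $w$ has $k$ blocks $(y^\ell,z^\ell)\in\mathbb R^h\times\mathbb R^b$, with $\|y^\ell\|,\|z^\ell\|\le r$. Unused coordinates are zero. The diameter is 1.

Fix $U\subset\{\pm h^{-1/2}\}^h$ of size $\lceil e^{h/8}\rceil$ with pairwise inner products at most $1/2$. Greedy selection and Hoeffding's inequality give such a set.

**Loss.** A record $x=(\tau,\ell,A)$ consists of a *share* $\tau\in\mathbb R^{hk}$, a *label* $\ell\in\{0,\dots,k\}$ and a *table* $A:U\to\{\pm1\}^b$. Let $v_A(u)=(u,-A(u)/(8\sqrt b))$. Let $g_A$ be the Moreau envelope of $\max_{u\in U}\langle v_A(u),\cdot\rangle$ with parameter $\eta=r/4$. With $\Pi$ the projection onto the unit ball and $y=(y^1,\dots,y^k)$, set
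$$f(w,x)=-\langle\Pi(\tau),y\rangle+\mathbb 1\{\ell\ge1\}\,g_A(y^\ell,z^\ell).$$
By (M), this loss has the stated regularity. All $v_A(u)$ have the same norm. With $c_0=\eta\|v_A(u)\|^2/2$, for $u\in U$, $y'\in\mathbb R^h$ and $\|z\|\le r$,
$$g_A(y',z)\ge\langle v_A(u),(y',z)\rangle-c_0,\quad\text{with equality if }y'=ru.\tag{13}$$
The inequality holds because the right side is the envelope of one linear piece. Equality holds if that piece attains the maximum at $(ru,z)-\eta v_A(u)$. It does, since for $u'\ne u$,
$$\big\langle v_A(u')-v_A(u),\ (ru,z)-\eta v_A(u)\big\rangle\le-\frac{3r}8+\frac14\left(r+\frac r{32}\right)<0.$$

**Distributions.** Let $\omega=Mp/N$. Draw the following independently:

- addresses $u_1,\dots,u_k$, uniform in $U$;
- mean tables $\theta_\ell:U\to[-1,1]^b$ for $\ell\in[k]$, with i.i.d. uniform entries;
- a uniform assignment of labels to silos, in which each $\ell\in[k]$ is used $M$ times and all other silos get label 0;
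- vectors $\xi_1,\dots,\xi_N\sim\mathcal N(0,s^2\mathbf I_{hk})$, where $s^2=1/(16hk)$.

Let $\bar\xi$ be the mean of the $\xi_i$, and set $\tau_i=\xi_i-\bar\xi+\omega(u_1,\dots,u_k)$. The shares average exactly to $\omega(u_1,\dots,u_k)$.

Under $\mathcal D_i$, a record has share $\tau_i$. It gets the silo's label with probability $p$, and label 0 otherwise. If its label is $\ell\ge1$, its table has independent $\pm1$ entries with mean $\theta_\ell$. Otherwise its table is all ones. Let $\Theta$ denote all the variables that define the $\mathcal D_i$.

We bound the risk averaged over $\Theta$, so we may fix the server's randomness. At every step, the unqueried silos are conditionally exchangeable. Numbering the silos in the order they are queried therefore preserves the law of the instance, and we assume that silo $t$ speaks at step $t$.

### D.2 The relevant entry stays hidden

Let $\vartheta_\ell=\theta_\ell(u_\ell)/\sqrt b$. Then $\|\vartheta_\ell\|\le1$ and $\mathbb E\|\vartheta_\ell\|^2=1/3$. Let $\widehat z^\ell$ be the corresponding block of the output.

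**Lemma D.2.** *Under (12), $\mathbb E\langle\vartheta_\ell,\widehat z^\ell\rangle\le r/6$ for every $\ell\in[k]$.*

*Proof.* Fix $\ell$. Condition on the silos' labels until Step 4.

**Step 1: The address is hidden early.** Let $q_t(u)=\mathbb P(u_\ell=u\mid\tau_1,\dots,\tau_t)$ and $q_t^*=\max_uq_t(u)$. Take $t\le N-m$. The $\ell$th block of $\tau_1+\dots+\tau_t$ is sufficient for $u_\ell$, and it has law $\mathcal N(t\omega u_\ell,\ s^2t(1-t/N)\mathbf I)$. Let $\Lambda_u$ be the likelihood ratio of this law, for address $u$, to the centered Gaussian $P_0$ with the same covariance. By (12),
$$\log\mathbb E_{P_0}\Lambda_u^2=\frac{tN\omega^2}{s^2(N-t)}\le\frac{16hk(Mp)^2}m\le\frac h{16}.$$
Therefore
$$\mathbb Eq_t^*=\frac1{|U|}\mathbb E_{P_0}\max_u\Lambda_u\le\frac1{|U|}\Big(\sum_u\mathbb E_{P_0}\Lambda_u^2\Big)^{1/2}\le e^{-h/32}.\tag{14}$$

**Step 2: Fingerprinting.** For a record $x$ with table $A$, let $e_u(x)=A(u)-\theta_\ell(u)$ if its label is $\ell$, and $e_u(x)=0$ otherwise. Let $E_t(u)=\sum_je_u(x_{t,j})$.

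Suppose $\theta$ is uniform on $[-1,1]$, the signs $\chi_j$ are i.i.d. with mean $\theta$, and $G$ is a bounded randomized function of the signs. Then
$$\mathbb E\Big[G\sum_j(\chi_j-\theta)\ \Big|\ \theta\Big]=(1-\theta^2)\frac{d}{d\theta}\mathbb E[G\mid\theta].$$
Integration by parts gives $\mathbb E[G\sum_j(\chi_j-\theta)]=2\mathbb E[\theta G]$. Applying this to each coordinate of $\theta_\ell(u_\ell)$ yields
$$2\sqrt b\ \mathbb E\langle\vartheta_\ell,\widehat z^\ell\rangle=\mathbb E\Big\langle\widehat z^\ell,\sum_tE_t(u_\ell)\Big\rangle.$$

Let $\bar E_t(u)=\mathbb E[E_t(u)\mid\Theta,Z_{1:t}]$. Given $\Theta$, the data sets are independent, and later messages depend on $X_t$ only through $Z_t$. So $\bar E_t(u)=\mathbb E[E_t(u)\mid\Theta,Z_{1:N}]$, and the $\bar E_t(u_\ell)$ are martingale differences. By Cauchy–Schwarz,
$$2\sqrt b\ \mathbb E\langle\vartheta_\ell,\widehat z^\ell\rangle\le r\Big(\sum_t\mathbb E\|\bar E_t(u_\ell)\|^2\Big)^{1/2}.\tag{15}$$

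**Step 3: Privacy.** Let $\mathcal G_t$ consist of the mean tables, the silos' labels, $\tau_{1:t}$ and $Z_{1:t-1}$. The law of $(X_t,Z_t)$ given $(\Theta,Z_{1:t-1})$ depends only on $\mathcal G_t$. So, given $\mathcal G_t$, each $\bar E_t(u)$ is a function $\bar E(u,Z_t)$ of the message. Also, $u_\ell$ then has law $q_t$ and is independent of $Z_t$. Hence
$$\mathbb E\|\bar E_t(u_\ell)\|^2=\mathbb EV_t,\qquad V_t:=\sum_uq_t(u)\,\mathbb E\big[\|\bar E(u,Z_t)\|^2\mid\mathcal G_t\big].$$

Condition on $\mathcal G_t$ and define
$$\Phi(Z,x)=\sum_uq_t(u)\langle\bar E(u,Z),e_u(x)\rangle.$$
Then $|\Phi|\le4nb$ and $V_t=\sum_j\mathbb E\Phi(Z_t,x_{t,j})$.

Let $Z'$ be the message computed after replacing $x_{t,j}$ by a fresh copy. It has the law of $Z_t$ and is independent of $x_{t,j}$, so $\mathbb E\Phi(Z',x_{t,j})=0$. The record has label $\ell$ with probability at most $p$. In that case the coordinates of all the $e_u(x_{t,j})$ are independent and centered, with variance at most 1. Thus $\mathbb E|\Phi(Z',x_{t,j})|\le p\sqrt{q_t^*V_t}$.

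Apply $(\epsilon,\delta)$-DP to the positive and negative parts of $\Phi$:
$$\mathbb E\Phi(Z_t,x_{t,j})\le(e^\epsilon-1)\,\mathbb E|\Phi(Z',x_{t,j})|+8\delta nb.$$
Summing over $j$ gives $V_t\le2\epsilon np\sqrt{q_t^*V_t}+8\delta n^2b$, and hence
$$V_t\le4(\epsilon np)^2q_t^*+16\delta n^2b.\tag{16}$$
Moreover, $V_t=0$ unless silo $t$ has label $\ell$.

**Step 4: Summing.** Let $\nu$ be the number of silos with label $\ell$ among the last $m$. Use (14) for $t\le N-m$, and $q_t^*\le1$ afterwards. By (15) and (16),
$$\frac1r\,\mathbb E[\langle\vartheta_\ell,\widehat z^\ell\rangle\mid\text{labels}]\le\epsilon np\sqrt{\frac\nu b}+\sqrt{n^2Ne^{-h/32}+4\delta n^2N}\le\epsilon np\sqrt{\frac\nu b}+\frac1{24}.$$
The left side is also at most 1. The variable $\nu$ is a nonnegative integer with mean $Mm/N$. So by (12),
$$\mathbb E\min\Big\{1,\ \epsilon np\sqrt{\nu/b}\Big\}\le\min\Big\{\mathbb E\nu,\ \epsilon np\sqrt{\mathbb E\nu/b}\Big\}\le\frac18.$$
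Since $1/8+1/24=1/6$, the lemma follows. ∎

### D.3 Proof of Proposition D.1

By (12), $\omega\sqrt k\le1/2$. By Gaussian concentration, all shares lie in the unit ball except with probability $Ne^{-h/2}$.

**Population risk.** Suppose that all shares lie in the unit ball. The linear part of $F$ is then $-\omega\sum_\ell\langle u_\ell,y^\ell\rangle$, and the records with label $\ell$ have total mass $\omega$. Apply (13) with $u=u_\ell$. The terms in $y$ cancel, leaving
$$F(w)\ge-\frac\omega8\sum_\ell\langle\vartheta_\ell,z^\ell\rangle-k\omega c_0.$$
Equality holds at the feasible point $w^\dagger$ with blocks $(ru_\ell,r\vartheta_\ell)$. So
$$F(\widehat w)-F^*\ge\frac\omega8\sum_\ell\left(r\|\vartheta_\ell\|^2-\langle\vartheta_\ell,\widehat z^\ell\rangle\right).\tag{17}$$
By Lemma D.2, the right side has mean at least $k\omega r/48$. It never exceeds $k\omega r/4$, and the excess risk is always nonnegative. Discarding the exceptional event therefore leaves risk at least $k\omega r/96\gtrsim\sqrt kMp/N$.

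**Empirical risk.** Applying (13) to each record gives an affine minorant of $\widehat F$ that is also tight at $w^\dagger$. Given $\Theta$, the mean of its slope is the slope of the population minorant. In block $\ell$, the two slopes differ by a vector of expected norm at most $\sqrt{2nMp}/(nN)=\omega\sqrt{2/(nMp)}$.

Each block has diameter $2\sqrt2r$. So (17) holds for $\widehat F$ with an error whose mean is at most $4k\omega r/\sqrt{nMp}$. This is at most $k\omega r/192$ when $nMp\ge C$. Some fixed data set is at least as hard as the average. ∎

### D.4 Proof of Theorem 3.2 and its ERM version

After rescaling, the loss in Proposition D.1 is $L$-Lipschitz and $(4\sqrt kL/D)$-smooth on a domain of diameter $D$. Since $\rho\le1$, we have $n\ge\sqrt d$. So $n$ exceeds any given constant once $C$ in Theorem 3.2 is large enough. This gives the condition on $nMp$ in both cases below.

**The second term.** Let
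$$k=\left\lfloor\min\left\{\frac N{2048},\ \frac d{2h},\ \left(\frac{\beta D}{4L}\right)^2\right\}\right\rfloor,\qquad M=\left\lfloor\left(\frac N{2048k}\right)^{1/3}\right\rfloor,\qquad p=1,\qquad m=256kM^2.$$
Then $k,M\ge1$, $b\ge h$ and $Mm/N\le1/8$, so Proposition D.1 applies. The risk is at least $cLD\,k^{1/6}/N^{2/3}$.

**The first term.** If $\rho N<1$, then $\sqrt{\rho/N}<1/N$ and the second term dominates. Otherwise let
$$k=1,\qquad M=N,\qquad m=\lfloor\rho N\rfloor,\qquad p=\frac{\sqrt m}{16N}.$$
Then $256(Mp)^2=m\le N$. Since $b\ge d/4$,
$$\epsilon np\sqrt{\frac mb}=\frac{\epsilon nm}{16N\sqrt b}\le\frac{\sqrt d}{16\sqrt b}\le\frac18.$$
Proposition D.1 gives risk at least $cLD\sqrt m/N\gtrsim LD\sqrt{\rho/N}$.

Taking the harder of the two instances proves (2), for both population and empirical risk. ∎
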